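# Least Squares in the Loop Is Nearly Optimal for Independent Loads When No Single Load Is Visible

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feedback optimal power flow (OPF) controllers for sparsely metered networks estimate the state by weighted least squares (WLS), optimize on the estimate, and tighten the limits by fixed margins. This design is justified for Gaussian pseudo-measurement errors. We prove that it remains nearly optimal, among all causal controllers with the same sensors, for independent bounded load components with arbitrary distributions, including on/off appliances. We assume linearized power flow, Gaussian sensor noise, correct WLS weights, and a small *visibility* $\kappa$, the largest signal-to-noise ratio of any one of the $N$ components. If $\kappa\le 1/(2\ln N+10)$, no estimator lowers the mean squared error of any quantity of interest by more than a fraction $\kappa$, and the loop is within a factor $1/(1-\kappa)$ of optimal for quadratic regulation. If $\kappa$ is below an inverse polylogarithm of the numbers of components and constraints, the WLS error is nearly independent of the readings. Fixed margins are then nearly optimal for individual and joint chance constraints. The threshold $1/\ln N$ is sharp up to a constant: on a radial feeder with $\kappa\le160/\ln N$, a nonlinear controller wins by a factor of order $N^{1/6}$. The near-independence extends to AC power flow for static loads, moderate loading and a sufficiently small linearization error.

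**Index Terms**—optimal power flow, state estimation, pseudo-measurements, separation principle, chance constraints, non-Gaussian loads.

## I. Introduction

A distribution operator must keep thousands of voltages within limits while measuring few of them. Guo, Zhou, Zhao, Chen and Summers [1] place a WLS estimator inside a primal-dual OPF loop. It combines sparse voltage readings with load forecasts, called pseudo-measurements, and a confidence interval determines how far to tighten the limits. Related loops are analyzed in [2], [3], and estimation errors are turned into chance constraints in [4]. The comparison of different estimators in the loop, and the joint design of estimator and controller, are left open in [1].

For Gaussian errors the answer is classical. The WLS error is independent of the readings, so nothing is lost by optimizing on the estimate with margins fixed in advance. However, loads are skewed, multimodal and often discrete [5]. By the Darmois–Skitovich theorem [6], independence fails as soon as one non-Gaussian component enters both an error and a reading. The optimal controller then depends on a posterior distribution over all loads. This has motivated Bayesian and neural estimators [7], [8] and numerical studies of WLS under non-Gaussian errors [9]. We ask how much any such method can gain.

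Existing theory covers other regimes. Near-optimality of Kalman-type filters under non-Gaussian inputs goes back to Goggin [10], and Banerjee and Gurvich [11] give rates for a scalar state with smooth noise densities. Approximate linearity and normality of conditional laws are known for *random* measurement directions [12], [13]. The closest result we know for deterministic measurements is that of Lee, Deb and Mukherjee [14]. They prove asymptotic Bayes optimality of a mean-field estimator and a posterior central limit theorem for one delocalized linear statistic. They require the off-diagonal part of the information matrix to have $\ell_4$ operator norm below one and squared row norms $o(N^{-1/2})$. On a feeder, many loads have almost the same effect on the sensors, and that norm can be of order $N\kappa\gg1$.

We need no such norm bound, no density and no randomness in the network. For independent bounded load components, Gaussian sensor noise and correct weights, our contributions are the following.

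1) In the linearized model with $\kappa\le1/(2\ln N+10)$, we show that every estimator has at least $1-\kappa$ times the WLS mean squared error in every direction (Theorem 1). The threshold and the loss $\kappa$ are both sharp up to constants (Theorem 5).

2) Under an inverse polylogarithmic bound on $\kappa$, we show that the posterior and prior probabilities that the WLS error exceeds a margin nearly agree (Theorem 2). The comparison is multiplicative and holds for all margin vectors at once. The error itself may be far from Gaussian.

3) Under these respective conditions, we deduce that the problem solved by the loop nearly matches every causal controller, for quadratic regulation and for chance constraints (Theorem 3). We extend the comparison of probabilities to the AC equations near an operating point (Theorem 4).

Section II poses the problem. Section III gives the model and the main results. Section IV constructs two test systems that show their limits, and Section V concludes.

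## II. Optimal Power Flow with Arbitrary Estimation in the Loop

Let $u^k=(\mathbf p^k,\mathbf q^k)\in\mathcal Z$ be the setpoints at iteration $k$. The pseudo-measurements are known forecasts, and the uncontrolled injections differ from them by a random vector $w^k$. As in [1], we use a linearized power flow:

$$
r^k=r_0^k+G(u^k+w^k),\qquad y^k=y_0^k+M(u^k+w^k)+\xi^k. \tag{1}
$$

Here $r^k\in\mathbb R^n$ lists the quantities of interest, $y^k$ the readings, and $\xi^k$ the sensor noise. The offsets and the matrices $G,M$ are known and arbitrary, so the network may be meshed or unbalanced. The limits are $r\le\bar r$. A lower limit is expressed by listing the quantity again with the opposite sign.

A *causal controller* chooses $u^k$ as any measurable function of $y^0,\dots,y^{k-1}$ and an independent random seed. It may know all distributions and use unlimited computation.

Fix an iteration $K$. Let $\mathcal F$ be the information available when $u^K$ is chosen, and let $r(u)$ be the value of $r^K$ at $u^K=u$. Given a family $\mathcal I$ of subsets of $\{1,\dots,n\}$, the *posterior risk* of $u$ for the limits $\bar r$ is

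$$
\max_{I\in\mathcal I}\ \mathbf P\big(r_i(u)>\bar r_i\text{ for some }i\in I\ \big|\ \mathcal F\big).
$$

Singletons give individual chance constraints, and the full set gives a joint one. The operator wants to minimize a cost $J(u)$ at posterior risk at most $\beta$.

## III. Near-Optimality of State Estimation Feedback

### A. System Modelling

**Assumption 1.** The vector $(w^0,\dots,w^K)$ is a linear function of $X=(X_1,\dots,X_N)$ plus a centered Gaussian vector, which may be zero. The *components* $X_j$ are independent and centered. Each lies in an interval of length one and has variance $s_j^2>0$. The stacked sensor noise is centered Gaussian with nonsingular covariance. The components, the Gaussian load error and the noise are independent.

A component may be an appliance, with its rating and power factor absorbed in the linear map. It may also be one innovation of a time-varying load. The Gaussian part may have any correlation in space and time.

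Subtract the known terms from the readings, and set $Y=(Mw^k+\xi^k)_{k<K}$ and $d=Gw^K$. By induction on $k$, $\mathcal F$ is generated by $Y$ and the seed. Hence every causal controller has the same posterior for $d$. We can write

$$
Y=\sum_jh_jX_j+U\omega,\qquad \Sigma:=UU^\top\succ0,
$$

where $\omega$ is a standard Gaussian vector that generates all Gaussian terms.

**Definition 1** (Visibility). $\kappa:=\max_j h_j^\top\Sigma^{-1}h_j$.

We assume $\kappa>0$, since otherwise the results are classical. Small visibility does not make the sensors uninformative. One sensor on the total of $N$ fair on/off loads divides the WLS error variance of that total by $1+N\kappa/4$.

### B. State Estimation in the Loop

We weight pseudo-measurements and readings by their inverse error covariances. The WLS estimate is then the best linear estimate:

$$
\hat d=\operatorname{Cov}(d,Y)\operatorname{Cov}(Y)^{-1}Y,\qquad \hat r(u)=r_0^K+Gu+\hat d.
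$$

For one snapshot of static loads with diagonal covariances, this is the linear estimator of [1]. For state-space load models it is the Kalman predictor.

The error $e=r(u)-\hat r(u)=d-\hat d$ does not depend on $u$. Write $e=\sum_jb_jX_j+V\omega$, and let $b_{ij}$ be entry $i$ of $b_j$. Since $e$ and $Y$ are uncorrelated,

$$
VU^\top=-\sum_js_j^2\,b_jh_j^\top. \tag{2}
$$

Define $\sigma_i^2=\operatorname{Var}(e_i)$ and $\bar\sigma_i=\max\{\sigma_i,\max_j|b_{ij}|\}$. Thus $\bar\sigma_i=\sigma_i$ unless a single component can move $e_i$ by more than one standard deviation.

### C. Estimation Error Analysis

**Theorem 1.** *Under Assumption 1, suppose that*

$$
\kappa\le\frac1{2\ln N+10}. \tag{3}
$$

*Then $\operatorname{Cov}(\mathbf E[e\mid Y])\preceq\kappa\operatorname{Cov}(e)$. Consequently, every square-integrable estimator $\tilde d(Y)$ satisfies*

$$
\mathbf E\big[(d-\tilde d)(d-\tilde d)^\top\big]\succeq(1-\kappa)\operatorname{Cov}(e).
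$$

*Proof:* See Appendix B. ∎

For example, take one snapshot from 160 voltmeters with independent noise of standard deviation $0.01$ p.u. If no component moves a reading by more than $10^{-4}$ p.u., then $\kappa\le0.016$. For any $N\le10^{11}$, no estimator improves the mean squared error at any node by more than 1.6%.

Safety depends on tails, which Theorem 1 does not control. For a margin vector $c\in(-\infty,\infty]^n$, define

$$
p(c)=\mathbf P(e_i>c_i\text{ for some }i),\qquad p_Y(c)=\mathbf P(e_i>c_i\text{ for some }i\mid Y).
$$

The function $p$ can be evaluated offline by sampling the loads. The function $p_Y$ requires the posterior.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 1 hold, let $\varepsilon,\delta\in(0,1/2]$, and suppose that*

$$
\kappa\le c_0\,\varepsilon^6/L^7,\qquad L:=\ln\frac{Nn}{\varepsilon\delta}. \tag{4}
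$$

*Then, with probability at least $1-\delta$ over $Y$, simultaneously for all $c$,*

$$
p_Y(c+\varepsilon\bar\sigma)\le(1+\varepsilon)\,p(c)+\delta,\qquad
p(c+\varepsilon\bar\sigma)\le(1+\varepsilon)\,p_Y(c)+\delta. \tag{5}
$$

*Proof:* See Appendix C. ∎

Three features of (5) matter for control.

1. *Uniformity:* The controller chooses its margins after seeing $Y$, so the bounds must hold for all $c$ on one event.
2. *Rare violations:* The additive error $\delta$ enters (4) only logarithmically. Polynomially small risks are therefore matched in relative terms.
3. *Network size:* The number of readings enters only through $\kappa$, and $N$ and $n$ enter only through $L$.

### D. Closed-Loop Analysis

Let $c^I$ denote $c$ with its entries outside $I$ replaced by $+\infty$. The loop solves

$$
\min_{u\in\mathcal Z}J(u)\quad\text{s.t.}\quad p\big((\bar r-\hat r(u)-\varepsilon\bar\sigma)^I\big)\le(1-2\varepsilon)\beta\quad\forall I\in\mathcal I. \tag{6}
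$$

The readings enter (6) only through the WLS estimate. For individual constraints, the constraints of (6) read

$$
\hat r_i(u)\le\bar r_i-t_i-\varepsilon\bar\sigma_i,
$$

where $t_i$ is the least number with $\mathbf P(e_i>t_i)\le(1-2\varepsilon)\beta$. This is the OPF problem of [1] with fixed margins.

**Theorem 3.** *Let Assumption 1 hold, and let $u$ be the setpoint chosen at iteration $K$ by any causal controller.*

*(a) Suppose (3) holds. Let $\mathcal Z$ be convex, $J\ge0$ convex, $Q\succeq0$, and $r^*$ a reference. If $\hat u$ minimizes $J(\cdot)+\|\hat r(\cdot)-r^*\|_Q^2$ over $\mathcal Z$, then*

$$
\mathbf E\big[J(\hat u)+\|r(\hat u)-r^*\|_Q^2\big]\le\frac1{1-\kappa}\,\mathbf E\big[J(u)+\|r(u)-r^*\|_Q^2\big].
$$

*(b) Suppose (4) holds with $\varepsilon<1/4$ and $\delta\le\varepsilon\beta$. On the event of Theorem 2, the following hold for all $J,\mathcal Z,\bar r,\mathcal I$:*

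- *Every feasible point of (6) has posterior risk at most $\beta$ for the limits $\bar r$.*
- *If $u$ has posterior risk at most $(1-4\varepsilon)\beta$ for the limits $\bar r-2\varepsilon\bar\sigma$, then (6) is feasible and its optimal value is at most $J(u)$.*

*Proof:* (a) Let $\mu=\mathbf E[e\mid Y]$ and $z=G(\hat u-u)$. The conditional expected cost of $u$ is

$$
J(u)+\|\hat r(u)-r^*+\mu\|_Q^2+\mathbf E\big[\|e-\mu\|_Q^2\mid Y\big].
$$

By convexity and first-order optimality, the objective minimized by $\hat u$ is larger at $u$ by at least $\|z\|_Q^2$. So the conditional cost of $\hat u$ exceeds that of $u$ by at most $2\mu^\top Qz-\|z\|_Q^2\le\|\mu\|_Q^2$.

By Theorem 1, $\mathbf E\|\mu\|_Q^2\le\kappa\,\mathbf E\|e\|_Q^2$, while the expected cost of $u$ is at least $(1-\kappa)\mathbf E\|e\|_Q^2$. The claim follows.

(b) The posterior risk of a setpoint $u'$ is $\max_Ip_Y((\bar r-\hat r(u'))^I)$. If $u'$ is feasible, the first inequality in (5) bounds this by $(1+\varepsilon)(1-2\varepsilon)\beta+\varepsilon\beta\le\beta$.

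For the competing setpoint $u$, the second inequality in (5) bounds the left side of each constraint in (6) by $(1+\varepsilon)(1-4\varepsilon)\beta+\varepsilon\beta\le(1-2\varepsilon)\beta$. Hence $u$ is feasible for (6). ∎

**Remark 1** (Confidence intervals). By the Berry–Esseen theorem, $e_i/\sigma_i$ is standard normal up to Kolmogorov distance $O(\max_j|b_{ij}|/\sigma_i)$. When this is small and (4) holds, Gaussian confidence intervals of the kind used in [1] are approximately valid *given the readings*.

### E. Nonlinear Power Flow

For a multiphase network with wye-connected loads, scale the voltages by their no-load values. The AC equations become $v=\mathbf 1+Z\,\overline{(\mathbf s/v)}$, with entrywise division [15]. Identify $(\mathbf p,\mathbf q)$ with $\mathbf p+\mathrm i\mathbf q$, and put $\|\mathbf s\|_Z=\max_i\sum_l|Z_{il}||\mathbf s_l|$.

**Assumption 2.**

- The injections are $\mathbf s=\mathbf s_0+u+\sum_jX_jw_j$, with $X$ as in Assumption 1. Thus the load errors are static and have no Gaussian part.
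- The set $\mathcal Z$ is convex and contains $0$.
- For some $g>0$, $\|\mathbf s\|_Z\le1/4-g$ whenever $u\in\mathcal Z$ and each $X_j$ is in its interval. The network operates at the unique solution with $\|v-\mathbf 1\|_\infty\le1/2$.
- The vector $r^{\rm ac}(u)$ lists all $\pm|v_i|$. At each iteration, $m$ fixed magnitudes are read with independent $\mathcal N(0,\varsigma^2)$ noise.

The estimator uses model (1), with offsets and matrices given by the mean values and mean Jacobians at $u=0$. The quantities $\kappa$, $\bar\sigma$ and $p$ refer to that model. Define

$$
\bar u=\sup_{(\mathbf p,\mathbf q)\in\mathcal Z}\sum_l(|\mathbf p_l|+|\mathbf q_l|)\max_i|Z_{il}|,\qquad
\rho=\frac{C_0}{g^2}\Big(L\sum_j\|w_j\|_Z^2+\bar u^2\Big),
$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 4.** *Let Assumption 2 and (4) hold, and suppose $Km\rho^2/\varsigma^2\le c_0\varepsilon^2/L$. Run any causal controller on the AC network, and let*

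$$
p^{\rm ac}_u(c)=\mathbf P\big(r^{\rm ac}_i(u)-\hat r_i(u)>c_i\text{ for some }i\mid\mathcal F\big).
$$

*With probability at least $1-3\delta$, for all $u\in\mathcal Z$ and all $c$,*

$$
p_u^{\rm ac}(c+\varepsilon\bar\sigma+\rho\mathbf 1)\le(1+3\varepsilon)p(c)+3\delta,\qquad
p(c+\varepsilon\bar\sigma+\rho\mathbf 1)\le(1+3\varepsilon)p_u^{\rm ac}(c)+3\delta.
$$

*Proof:* See Appendix D. ∎

**Remark 2** (Scaling). Fix $g$, and let $\|w_j\|_Z=O(1/N)$ and $\bar u^2=O(L/N)$. Then $\rho=O(L/N)$ and $\kappa=O(Km/(N\varsigma)^2)$. Both conditions of Theorem 4 hold once $Km/(N\varsigma)^2$ is a small multiple of $\varepsilon^6/L^7$.

The WLS covariance formula also gives $\sigma_i^2\ge\operatorname{Var}(d_i)/(1+N\kappa/4)$. At nodes where $\operatorname{Var}(d_i)$ has order $1/N$, the extra margin is therefore $\rho=O(L\sqrt{\kappa+1/N})\,\sigma_i$.

## IV. Two Test Systems

**Theorem 5.** *The following instances of model (1) satisfy Assumption 1.*

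*(a) For infinitely many $N$, there is a radial feeder with $N$ on/off loads, voltage sensors and $\kappa\le160/\ln N$ such that:*

- *a nonlinear estimator of one voltage has $O(N^{-1/6})$ times the WLS mean squared error;*
- *a causal controller has $O(N^{-1/6})$ times the quadratic cost of the loop;*
- *for suitable limits and $\varepsilon=\beta=0.1$, problem (6) is infeasible, although a causal controller meets the limits $\bar r-2\varepsilon\bar\sigma$ with probability tending to one.*

*(b) For every even $N$, there is an instance with $\kappa=16/(3N)$ in which the best estimator improves on the WLS mean squared error by a fraction at least $\kappa/32$.*

*Proof:* Both instances have static loads and one snapshot.

(a) Let $m$ be large and even, and put $a=m^{-1/12}$. Join a hub to the substation by resistance $R_0=\sqrt2\,a/m$, and join $m$ leaves to the hub by unit resistances. Place $m$ unit loads at each leaf and $m^2$ at the hub, each on with probability $1/2$. Then $N=2m^2$ and $X_j=\pm1/2$.

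Up to sign, the linearized voltage deviation at the hub is $d=R_0\sum_jX_j$, which has variance $a^2$. Leaf $l$ reads

$$
Y_l=d+S_l+\xi_l,
$$

where $S_l$ is the sum of its own $X_j$. Note that $S_l$ is an integer. Let the noises be independent with variance $\varsigma^2=\ln m/(8\pi^2)$. Then

$$
\kappa=\frac{(1+R_0)^2+(m-1)R_0^2}{\varsigma^2}=\frac{16\pi^2+o(1)}{\ln N}\le\frac{160}{\ln N}.
$$

By symmetry, $\hat d$ is a multiple of the mean reading $\bar Y$. We have $\operatorname{Var}\bar Y=1/4+o(1)$ and $\operatorname{Cov}(d,\bar Y)=\sqrt2\,a/4+a^2$. Hence $\sigma^2=(1/2+o(1))a^2$. The coefficients of the $X_j$ in $e$ are $O(a/m)$, so $\bar\sigma=\sigma$, and $e/\sigma$ is asymptotically standard normal.

Now consider

$$
\tilde d=\frac{m^{1/4}}{2\pi m}\sum_l\sin(2\pi Y_l).
$$

The sine removes the integers $S_l$. Since $\exp(-2\pi^2\varsigma^2)=m^{-1/4}$, given $X$ this estimator has mean $\sin(2\pi d)/(2\pi)$ and variance at most $m^{-1/2}$. Its mean squared bias is $O(\mathbf Ed^6)=O(m^{-1/2})$. Therefore

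$$
\mathbf E(d-\tilde d)^2=O(m^{-1/2})=O(N^{-1/6})\,\sigma^2.
$$

Place an unconstrained resource at the hub, scaled so that $r=u+d$. For the cost $r^2$, the loop pays $\sigma^2$, while $u=-\tilde d$ pays $O(N^{-1/6})\sigma^2$.

For the limits $|r|\le\sigma$, the setpoint $u=-\tilde d$ gives $|r|\le0.8\sigma$ with probability tending to one. In (6), one of the two margins is at most $0.9\sigma$ for any setpoint. The corresponding tail probability is eventually above $0.18$, which exceeds the allowed $0.08$.

(b) Let half the loads be on with probability $1/4$ and half with probability $3/4$. Then $s_j^2=3/16$ and $\mathbf EX_j^3=\pm3/32$. Measure $Y=\sqrt\kappa\sum_jX_j+\xi$ with $\xi\sim\mathcal N(0,1)$. Let $d$ be the sum of the $X_j$ in the first half minus the sum in the second.

Then $\hat d=0$, $\sigma^2=1/\kappa$ and $\mathbf E[dY^2]=1/2$. Also $\operatorname{Var}Y=2$, and the fourth cumulants $s_j^2(1-6s_j^2)$ are negative, so $\operatorname{Var}(Y^2)\le8$. Regressing $d$ on $Y^2$ lowers the mean squared error by at least $1/32=\kappa\sigma^2/32$. ∎

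The noise level $\sqrt{\ln m}$ in (a) is the scale at which Gaussian noise hides the integer lattice, known as its smoothing parameter [16].

## V. Conclusions and Outlooks

For linearized power flow with independent bounded load components, the visibility of a single component limits what nonlinear estimation can add to an OPF loop. Below a threshold of order $1/\ln N$, correctly weighted WLS is nearly optimal in mean square and for quadratic regulation. At a constant multiple of that threshold it can lose a polynomial factor. Under the stronger condition (4), fixed margins are also nearly optimal for chance constraints.

Several questions remain open:

- Condition (4) has an unspecified constant and is best read asymptotically. We do not know the optimal powers of $L$ and $\varepsilon$, and we have not evaluated $\kappa$ on the testbed of [1].
- Theorem 3 concerns the solution of the problem posed to the loop. It does not bound solver transients or regularization bias, and (6) may be nonconvex for joint constraints.
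- Visible non-Gaussian common factors, such as cloud cover, are not covered. Neither are non-Gaussian sensor noise and large probing signals under AC power flow.

## Appendix

Throughout, $C$ denotes an absolute constant that may change between occurrences.

### A. Two Lemmas

A centered Gaussian variable of variance $s^2$ satisfies $\mathbf E[XF(X)]=s^2\mathbf EF'(X)$. For other laws, the usual cumulant expansion of the left side leaves errors that can add coherently over the $N$ components. We expand the right side instead. Every correction then keeps a factor $X$, so corrections from different components are orthogonal.

The first lemma is a generalized Euler–Maclaurin formula, as in [18], applied to the zero-bias distribution of [17].

**Lemma 1.** *Let a scalar $X$ be centered, with variance $s^2>0$ and values in an interval of length one. There are numbers $q_k$ with $q_0=1$, $|q_1|\le1/2$ and $|q_k|\le1$, and signed measures $\mu_k$ on that interval with total variation at most one, such that for smooth $F$ and integers $R\ge2$,*

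$$
s^2\mathbf EF'(X)=\sum_{k=0}^{R-2}q_k\,\mathbf E[XF^{(k)}(X)]+s^2\!\int F^{(R)}d\mu_{R-1}.
$$

*Proof:* Let $X^*$ have density $\mathbf E[X1_{X>x}]/s^2$. It lies in the same interval, and $\mathbf E[XF(X)]=s^2\mathbf EF'(X^*)$. Let $\mu_0$ be the law of $X$, and define

$$
\int\phi\,d\mu_{k+1}=\int\mathbf E\Big[\int_{X^*}^x\phi(z)\,dz\Big]\mu_k(dx).
$$

The total variation does not increase with $k$, because the interval has length one. Let $q_k$ be the total mass of $\mu_k$. Then

$$
\int F^{(k+1)}d\mu_k=q_k\,\mathbf EF^{(k+1)}(X^*)+\int F^{(k+2)}d\mu_{k+1}.
$$

Iterate for $k=0,\dots,R-2$ and multiply by $s^2$. Finally, $q_1=-\mathbf EX^*=-\mathbf EX^3/(2s^2)$ and $|X|\le1$. ∎

**Lemma 2.** *Let $X$ be as in Lemma 1, let $\gamma\sim\mathcal N(0,\Sigma')$ with $\Sigma'\succ0$, and let $W$ be bounded. Suppose $X$, $\gamma$ and $(Y_0,W)$ are independent, and $Y=Y_0+hX+\gamma$. Put*

$$
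\zeta=h^\top\Sigma'^{-1}\gamma,\qquad\kappa'=h^\top\Sigma'^{-1}h,\qquad\Lambda(x)=\exp(x\zeta-\kappa'x^2/2),
$$

$$
\chi=\sum_{k=1}^{R-2}q_k\Lambda^{(k)}(0),\qquad\Upsilon=\int\Lambda^{(R)}(x-X)\,\mu_{R-1}(dx).
$$

*Then $\chi$ depends only on $\gamma$, and for bounded measurable $f$,*

$$
\mathbf E[f(Y)W(X-s^2\zeta)]=-\mathbf E[f(Y)W(X\chi+s^2\Upsilon)]. \tag{7}
$$

*Moreover,*

$$
\mathbf E\chi^2=\sum_{k=1}^{R-2}q_k^2\,k!\,\kappa'^k,\qquad
\mathbf E\Upsilon^2\le R!\,\kappa'^R\exp((R+1)\kappa'),\qquad
|\Lambda^{(k)}(0)|\le\big(|\zeta|+\sqrt{k\kappa'}\big)^k. \tag{8}
$$

*Proof:* Let $\mathbf E_\gamma$ integrate over $\gamma$ alone. Shifting the Gaussian density gives

$$
\mathbf E_\gamma f(Y+xh)=\mathbf E_\gamma[f(Y)\Lambda(x)]. \tag{9}
$$

So $F(x)=\mathbf E[Wf(Y_0+hx+\gamma)]$ satisfies $F^{(k)}(x)=\mathbf E[Wf(Y)\Lambda^{(k)}(x-X)\mid X]$. Substituting into Lemma 1, with $\Lambda'(0)=\zeta$, gives (7).

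Next, differentiate $\mathbf E[\Lambda(x)\Lambda(x')]=\exp(\kappa'xx')$. At zero, this shows that the $\Lambda^{(k)}(0)$ are orthogonal with second moments $k!\kappa'^k$. For $|x|\le1$, it gives

$$
\mathbf E\Lambda^{(R)}(x)^2=R!\,\kappa'^R\sum_{l\ge0}\binom{R+l}{l}\frac{(\kappa'x^2)^l}{l!}\le R!\,\kappa'^R\exp((R+1)\kappa').
$$

Minkowski's inequality then bounds $\Upsilon$. The last bound follows from $\Lambda^{(k)}(0)=\mathbf E_z(\zeta+\mathrm i\sqrt{\kappa'}z)^k$, where $z$ is standard normal and $\|z\|_k\le\sqrt k$. ∎

### B. Proof of Theorem 1

It suffices to treat any one linear combination of the errors, so let $e$ and the $b_j$ be scalars, with $\operatorname{Var}e=\sigma^2$. Apply Lemma 2 to each $X_j$, with $\gamma=U\omega$, $W=1$ and $R=\lfloor1/\kappa\rfloor\ge10$.

By (2), the Gaussian variable $V\omega+\sum_jb_js_j^2\zeta_j$ is uncorrelated with $U\omega$. It is therefore independent of $Y$, and (7) gives

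$$
\mathbf E[e\mid Y]=\mathbf E\Big[\sum_jb_j(X_j-s_j^2\zeta_j)\Bigm|Y\Big]
=-\mathbf E\Big[\sum_jb_jX_j\chi_j+\sum_jb_js_j^2\Upsilon_j\Bigm|Y\Big].
$$

The terms $X_j\chi_j$ are orthogonal, because $X$ is independent of $\omega$. Since $k!\kappa^k$ is nonincreasing for $k\le R$, and $\kappa\le0.1$, (8) gives

$$
\mathbf E\chi_j^2\le\kappa/4+2\kappa^2+6\kappa^3+24R\kappa^4\le3\kappa/4.
$$

So the first sum has $L^2$ norm at most $\sigma\sqrt{3\kappa/4}$.

Stirling's bound $R!\le\sqrt R\,R^R\exp(1-R)$ gives $\mathbf E\Upsilon_j^2\le24\kappa^{-1/2}\exp(-1/\kappa)$. Also $(\sum_j|b_j|s_j^2)^2\le\sigma^2N/4$. Put $x=1/\kappa\ge10$, so that $N\le\exp(x/2-5)$ by (3). The squared $L^2$ norm of the second sum is at most

$$
\kappa\sigma^2\cdot6x^{3/2}\exp(-x/2-5)\le\kappa\sigma^2\cdot6\cdot10^{3/2}\exp(-10)<0.01\,\kappa\sigma^2.
$$

Since $\sqrt{3/4}+0.1<1$, we obtain $\mathbf E[\mathbf E[e\mid Y]^2]\le\kappa\sigma^2$. The least possible mean squared error is $\sigma^2-\mathbf E[\mathbf E[e\mid Y]^2]$, which completes the proof. ∎

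### C. Proof of Theorem 2

We interpolate between the joint law of $(Y,e)$ and a product law. Resampling of coordinates and smoothing of maxima are standard tools [19], [20]. Lemma 2 cancels the first-order terms along the interpolation.

Coordinates with $\bar\sigma_i=0$ are deterministic and can be dropped. Rescale the others so that $\bar\sigma_i=1$. Then

$$
|b_{ij}|\le1,\qquad\sum_jb_{ij}^2s_j^2\le1,
$$

and the rows of $V$ have norm at most one. Dividing $\delta$ by a constant only changes $c_0$, so we may assume that $L$ exceeds any given absolute constant. Set

$$
\theta=\exp(-L),\qquad\lambda=16L/\varepsilon,\qquad\eta=\varepsilon/(12\sqrt L),\qquad R=\lceil20L\rceil.
$$

*Step 1: Smoothing.* For $c\in\mathbb R^n$, define

$$
\pi_i(x)=\frac{\exp(\lambda(x_i-c_i))}{1+\sum_l\exp(\lambda(x_l-c_l))},\qquad\psi=\sum_{i=1}^n\pi_i,\qquad\pi_0=1-\psi.
$$

Then $\partial_i\psi=\lambda\pi_0\pi_i$. For any direction $b$,

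$$
|(b\cdot\nabla)^2\psi|=\lambda^2\pi_0\Big|\sum_i\pi_ib_i^2-2\Big(\sum_i\pi_ib_i\Big)^2\Big|\le\lambda^2\sum_i\pi_ib_i^2. \tag{10}
$$

The function $A(z)=\sum_i\pi_i(x+zb)b_i^2$ satisfies

$$
A(z)\le A(z')+A(z'')\qquad\text{for }z'\le z\le z''. \tag{11}
$$

To see this, set $b_0=0$ and view $(\pi_i)_{i\ge0}$ as a probability vector. The derivative in $z$ of $\sum_i\pi_i\phi(b_i)$ is $\lambda\operatorname{Cov}_\pi(\phi(b),b)$. This is nonnegative for $\phi(b)=\max(b,0)^2$ and nonpositive for $\phi(b)=\min(b,0)^2$. Thus $A$ is a sum of two nonnegative monotone functions, which proves (11).

*Step 2: Interpolation.* Let $(X',\omega')$ be an independent copy of $(X,\omega)$. For $t\in[0,1]$, let $X_j^t$ equal $X_j$ with probability $t$ and $X_j'$ otherwise, independently over $j$. With $a^2=1+\eta^2$, put

$$
\omega^t=t\omega+\sqrt{a^2-t^2}\,\omega',\qquad e^t=\sum_jb_jX_j^t+V\omega^t.
$$

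Then $e^1=e+\eta V\omega'$. The vector $e^0$ has the same law as $e^1$ and is independent of $Y$.

The vector $\gamma=U(\omega-t\omega^t/a^2)$ is independent of $(X,X^t,\omega^t)$ and has covariance $(1-t^2/a^2)\Sigma$. Use this $\gamma$ in Lemma 2 to define $\zeta_j,\chi_j,\Upsilon_j$, and write $\Lambda_j$ for the corresponding $\Lambda(-X_j)$. Each $\kappa'$ is at most $\kappa_t:=\kappa/(1-t^2/a^2)$. By (4) and direct integration,

$$
\kappa_tL\le288c_0,\qquad\int_0^1\sqrt{\kappa_t}\,dt\le\frac\pi2\sqrt\kappa. \tag{12}
$$

Fix a smooth $f$ with bounded derivatives and $0\le f\le1$, and let $\Phi(t)=\mathbf E[f(Y)\psi(e^t)]$. Define

$$
\psi_j(z)=\psi\big(e^t+(z-X_j^t)b_j\big).
$$

This random function does not involve $X_j$ or $X_j^t$. Let $\bar\psi_j$ and $\ell_j$ be the averages of $\psi_j$ and $\psi_j'$ under the law of $X_j$.

The resampling contributes $\sum_j\mathbf E[f(Y)(\psi_j(X_j)-\bar\psi_j)]$ to $\Phi'(t)$. By Gaussian integration by parts, $\omega^t$ contributes $\mathbf E[\nabla\psi(e^t)^\top VU^\top\nabla f(Y)]$. Insert (2) and integrate by parts in $\gamma$ to get

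$$
\Phi'(t)=\sum_j\mathbf E\Big[f(Y)\big\{\psi_j(X_j)-\bar\psi_j-s_j^2\zeta_j\psi_j'(X_j^t)\big\}\Big].
$$

*Step 3: Cancellation.* Let $g_j(z)=\psi_j(z)-\bar\psi_j-\ell_jz$. The expression in braces equals

$$
\ell_j(X_j-s_j^2\zeta_j)+g_j(X_j)-s_j^2\zeta_jg_j'(X_j^t).
$$

Apply (7) with $W=\ell_j$ to the first term, and use $\ell_j=\psi_j'(X_j^t)-g_j'(X_j^t)$.

For the second term, put $f_j=f(Y-h_jX_j)$. The pair $(f_j,g_j)$ is independent of $X_j$, and $g_j$ has mean zero under the law of $X_j$. By (9),

$$
\mathbf E[f(Y)\Lambda_jg_j(X_j)]=\mathbf E[f_jg_j(X_j)]=0.
$$

Hence $\Phi'(t)=\mathbf E[f(Y)(T_1+T_2+T_3)]$, where

$$
\begin{aligned}
T_1&=-\sum_i\partial_i\psi(e^t)\sum_jb_{ij}X_j\chi_j,\\
T_2&=\sum_j\big\{g_j'(X_j^t)(X_j\chi_j-s_j^2\zeta_j)+g_j(X_j)(1-\Lambda_j)\big\},\\
T_3&=-\sum_js_j^2\ell_j\Upsilon_j.
\end{aligned}
$$

*Step 4: A good event.* Let $\tau=30\sqrt{\kappa_tL}$. By (12), $\tau\le1/2$ for small $c_0$. With probability at least $1-2N\theta^{50}$, all $|\zeta_j|\le\tau/3$. In that case (8) gives $|\Lambda^{(k)}(0)|\le(\tau/2)^k$ for each $j$ and all $k\le R$, and

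$$
|\zeta_j|,\ |\chi_j|,\ |1-\Lambda_j|\le\tau\quad\text{for all }j.
$$

Let $\mathcal E$ be the event that all $|\zeta_j|\le\tau/3$ and that, for all $i$,

$$
\Big|\sum_jb_{ij}X_j\chi_j\Big|\le C\tau L,\qquad\sum_jb_{ij}^2\big(s_j^2+(X_j^t)^2\big)\le CL. \tag{13}
$$

Given a value of $\gamma$ with all $|\zeta_j|\le\tau/3$, the first sum has independent centered terms bounded by $\tau$, and variance at most $\tau^2$. The second sum has independent terms in $[0,5/4]$ and mean at most $2$. Bernstein's inequality and a union bound give $\mathbf P(\mathcal E^c)\le\theta^{40}$ for a suitable $C$.

On the interval of $X_j$ we have $|\psi_j'|,|\ell_j|\le\lambda$ and $|g_j|,|g_j'|\le2\lambda$. Thus $|T_3|+1_{\mathcal E^c}(|T_1|+|T_2|)$ is at most

$$
\Xi_t:=C\lambda^2\sum_j\big\{|\Upsilon_j|+1_{\mathcal E^c}(1+|\chi_j|+|\zeta_j|+\Lambda_j)\big\}.
$$

This variable depends on neither $f$ nor $c$. For small $c_0$, (8) and (12) give $\|\Upsilon_j\|_2\le\theta^{20}$, and $\chi_j,\zeta_j,\Lambda_j$ have $L^2$ norms at most $2$. By Cauchy–Schwarz,

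$$
\mathbf E\Xi_t\le CN\lambda^2\theta^{20}\le\theta^{10}.
$$

*Step 5: Bounds relative to $\psi$.* On $\mathcal E$, (13) gives $|T_1|\le C\lambda\tau L\,\psi(e^t)$.

For $T_2$, fix $j$. Let $z_1=X_j$ and $z_2=X_j^t$, and let $z_3,z_4$ be fresh independent copies of $X_j$. Put

$$
A_j(z)=\sum_i\pi_i\big(e^t+(z-X_j^t)b_j\big)b_{ij}^2,\qquad
\bar A_j=\sum_{l=1}^4A_j(z_l),\qquad\Theta_j=s_j^2+\sum_{l=1}^4z_l^2.
$$

By (10) and (11), $|\psi_j''|\le\lambda^2\bar A_j$ on the convex hull of the four points. That hull has length at most $\sqrt{2\Theta_j}$, and also $|z_1|+s_j^2\le\sqrt{2\Theta_j}$. With $\mathbf E_{3,4}$ denoting the average over $z_3,z_4$,

$$
g_j'(z_2)=\mathbf E_{3,4}[\psi_j'(z_2)-\psi_j'(z_3)],\qquad
g_j(z_1)=\mathbf E_{3,4}[\psi_j(z_1)-\psi_j(z_3)-(z_1-z_3)\psi_j'(z_4)].
$$

It follows that $|T_2|\le4\tau\lambda^2\sum_j\mathbf E_{3,4}[\Theta_j\bar A_j]$ on $\mathcal E$.

The pair $(f_j,A_j)$ is independent of $(z_1,\dots,z_4)$. The $z_l$ all have the same law, and $\mathbf E[\Theta_j\mid z_l]\le4(s_j^2+z_l^2)$. Using $\Lambda_j\ge1/2$ on $\mathcal E$, and (9) twice, we get

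$$
\mathbf E[f(Y)1_{\mathcal E}\Theta_j\bar A_j]\le2\,\mathbf E[f_j\Theta_j\bar A_j]
\le32\,\mathbf E[f_j(s_j^2+z_2^2)A_j(z_2)]
=32\,\mathbf E[f(Y)\Lambda_j(s_j^2+z_2^2)A_j(z_2)].
$$

Now $A_j(z_2)=\sum_i\pi_i(e^t)b_{ij}^2\le1$. On $\mathcal E$, (13) therefore gives

$$
\sum_j\Lambda_j\big(s_j^2+(X_j^t)^2\big)A_j(X_j^t)\le CL\,\psi(e^t).
$$

The contribution from $\mathcal E^c$ is absorbed in $\Xi_t$ by enlarging its constant. Altogether,

$$
|\Phi'(t)|\le C\lambda^2L^{3/2}\sqrt{\kappa_t}\,\Phi(t)+\mathbf E[f(Y)\Xi_t].
$$

*Step 6: Integration.* By (12), the coefficient of $\Phi(t)$ integrates to at most $CL^{7/2}\varepsilon^{-2}\sqrt\kappa$. By (4), this is at most $\varepsilon/2$ for small $c_0$. Let $\Xi(Y)=\int_0^1\mathbf E[\Xi_t\mid Y]\,dt$. Apply Grönwall's inequality in both directions. Since $f$ is arbitrary, almost surely

$$
\begin{aligned}
\mathbf E[\psi(e^1)\mid Y]&\le(1+\varepsilon)\big(\mathbf E\psi(e^1)+\Xi(Y)\big),\\
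\mathbf E\psi(e^1)&\le(1+\varepsilon)\big(\mathbf E[\psi(e^1)\mid Y]+\Xi(Y)\big).
\end{aligned}\tag{14}
$$

These hold simultaneously for all rational $c$, and hence for all $c\in\mathbb R^n$ by continuity. By Markov's inequality, $\Xi(Y)\le\theta^5$ with probability at least $1-\theta^5\ge1-\delta$.

It remains to remove the smoothing. If some $x_i>c_i+\varepsilon/4$, then $\psi(x)\ge1-\theta^4$. If all $x_i\le c_i-\varepsilon/4$, then $\psi(x)\le n\theta^4$. The vector $\eta V\omega'$ is independent of $(e,Y)$, and its maximum norm exceeds $\varepsilon/4$ with probability at most $2n\theta^4$. Hence

$$
p(c+\tfrac\varepsilon2\mathbf 1)-\theta^3\le\mathbf E\psi(e^1)\le p(c-\tfrac\varepsilon2\mathbf 1)+\theta^3,
$$

and the same holds for $p_Y$ and $\mathbf E[\psi(e^1)\mid Y]$. Use these bounds and (14) with $c+\frac\varepsilon2\mathbf 1$ in place of $c$. This gives (5), with additive error at most $4\theta^3\le\delta$. Infinite entries of $c$ follow by monotone limits. ∎

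### D. Proof of Theorem 4

Again let $\theta=\exp(-L)$.

*Step 1: Derivatives.* We complexify the fixed-point argument of [15]. If $\|\mathbf s\|_Z,\|\mathbf s'\|_Z<1/4$, the map

$$
(v,v')\mapsto\big(\mathbf 1+Z(\mathbf s'/v'),\ \mathbf 1+\bar Z(\mathbf s/v)\big)
$$

is a contraction of the closed polydisc of radius $1/2$ about $(\mathbf 1,\mathbf 1)$. Its fixed point is holomorphic in $(\mathbf s,\mathbf s')$, and $v'=\bar v$ when $\mathbf s'=\bar{\mathbf s}$. So $|v_i|$ extends to the holomorphic function $\sqrt{v_i}\sqrt{v_i'}$, which is bounded by $3/2$. Cauchy's estimates give, for injection directions $a,b$,

$$
\big|\partial_a|v_i|\big|\le\tfrac{3}{2g}\|a\|_Z,\qquad
\big|\partial_a\partial_b|v_i|\big|\le\Gamma\|a\|_Z\|b\|_Z,\qquad\Gamma=6/g^2. \tag{15}
$$

*Step 2: Linearization error.* Let $\Delta_i(u,X)$ be $|v_i|$ minus its linear model, and put $D=\sum_j\|w_j\|_Z^2$. We use the inequality $\|\sum_jD_j\|_k^2\le(k-1)\sum_j\|D_j\|_k^2$, valid for martingale differences $D_j$ and $k\ge2$ [21].

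The derivative $\partial_a\Delta_i(0,X)$ is centered. By (15), changing $X_j$ moves it by at most $\Gamma\|a\|_Z\|w_j\|_Z$. Hence

$$
\|\partial_a\Delta_i(0,X)\|_k\le\Gamma\|a\|_Z\sqrt{kD}.
$$

The variable $\Delta_i(0,X)$ is also centered. By resampling $X_j$ and Taylor's theorem, its $j$th martingale difference has $L^k$ norm at most

$$
\|\partial_{w_j}\Delta_i(0,X)\|_k+\Gamma\|w_j\|_Z^2\le2\Gamma\|w_j\|_Z\sqrt{kD}.
$$

So $\|\Delta_i(0,X)\|_k\le2k\Gamma D$.

Take $k=12L$. Apply Markov's inequality to all $\Delta_i(0,X)$ and to their derivatives in the real and imaginary coordinate directions, at most $n^2$ variables in total. Then expand in $u$ using (15). Outside a set of $X$ of probability $\theta^{10}$,

$$
\max_i\sup_{u\in\mathcal Z}|\Delta_i(u,X)|\le C\Gamma\big(LD+\bar u\sqrt{LD}+\bar u^2\big)\le\rho. \tag{16}
$$

*Step 3: Change of measure.* Let $P$ and $\tilde P$ be the laws of $X$, the seed and the readings when the controller runs on the linear and the AC network, respectively. Under either law, given $X$ satisfying (16), $\ln(d\tilde P/dP)$ is a martingale with conditionally Gaussian increments, plus or minus half its predictable variance. That variance is at most $Km\rho^2/\varsigma^2\le c_0\varepsilon^2/L$.

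Let $\mathcal B$ be the event that (16) fails or $|\ln(d\tilde P/dP)|>\varepsilon/4$. For small $c_0$, it has probability at most $3\theta^{10}$ under both laws.

Consider the data for which (5) holds and both posteriors give $\mathcal B$ probability at most $\theta^5$. Every event $E$ satisfies $\tilde P(E)\le2P(E)+3\theta^{10}$. By Theorem 2 and Markov's inequality, these data have $\tilde P$-probability at least $1-3\delta$.

For such data, condition both posteriors on $\mathcal B^c$. This changes each by at most $\theta^5$ in total variation, and the resulting density ratio lies within $\exp(\pm\varepsilon/2)$. On $\mathcal B^c$, the AC and linear errors differ by at most $\rho$ in each coordinate, for every $u\in\mathcal Z$. Therefore, for all $u$ and $c$,

$$
p_u^{\rm ac}(c+\rho\mathbf 1)\le(1+\varepsilon)p_Y(c)+3\theta^5,\qquad
p_Y(c+\rho\mathbf 1)\le(1+\varepsilon)p_u^{\rm ac}(c)+3\theta^5.
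$$

Combining these with (5), and using $(1+\varepsilon)^2\le1+3\varepsilon$, proves the theorem. ∎
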